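# Randomly Projected Convex Clustering in Doubly Logarithmic Dimension: Almost Exact Recovery and Its Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine the embedding dimension at which the randomly projected convex clustering model with uniform weights recovers the memberships of almost all data points. Suppose that the model on the original data recovers $K$ hidden clusters on an interval of tuning parameters whose endpoints have ratio $r>1$. We prove that, as $K\to\infty$, the critical embedding dimension is
$$m^*=\frac{2\log\log K}{2\log r-1+r^{-2}},$$
whatever the number of data points and the original dimension. Above $(1+\theta)m^*$, for any fixed $\theta>0$, a Gaussian projection misclassifies a vanishing fraction of the points. Below $(1-\theta)m^*$, every data-oblivious random linear map misclassifies almost all points of some such data set, for every tuning parameter. We further prove, with no recovery assumption, that $O(\epsilon^{-2}\log(\log(3K)/(\epsilon\delta)))$ dimensions preserve the whole clustering path from $K$ clusters down to one, up to a factor $1+\epsilon$ in the tuning parameter and outside a single set of $\delta n$ points.

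## 1 Introduction

Convex clustering replaces the combinatorial search of K-means by a strongly convex problem, and returns a hierarchy of partitions (Pelckmans et al., 2005; Hocking et al., 2011; Lindsten et al., 2011). For data $a_1,\dots,a_n\in\mathbb R^d$ and a tuning parameter $\gamma>0$, the model with uniform weights is
$$\min_{x_1,\dots,x_n\in\mathbb R^d}\ \frac12\sum_{i=1}^n\|x_i-a_i\|^2+\gamma\sum_{i<j}\|x_i-x_j\|.\tag{CCM}$$
Two indices belong to the same cluster when their optimal $x_i$ coincide. Since the problem is expensive for large $d$, Wang et al. (2023) proposed to draw a random matrix $\Pi\in\mathbb R^{m\times d}$ and solve
$$\min_{\hat x_1,\dots,\hat x_n\in\mathbb R^m}\ \frac12\sum_{i=1}^n\|\hat x_i-\Pi a_i\|^2+\gamma\sum_{i<j}\|\hat x_i-\hat x_j\|.\tag{RPCCM}$$

Panahi et al. (2017) and Sun et al. (2021) gave explicit intervals $[\gamma_{\min},\gamma_{\max})$ on which (CCM) perfectly recovers $K$ hidden clusters. Wang et al. (2023), who also allow non-uniform weights, showed that this guarantee survives projection to $m=O(\epsilon^{-2}\log n)$ dimensions. They also obtained a guarantee with $m=O(\epsilon^{-2}\log K)$. In their March 2023 version, its interval of admissible parameters is nonempty only if $\gamma_{\max}/\gamma_{\min}>\sqrt{d/m}$. Some such restriction is needed: at a fixed ratio, perfect recovery after a Gaussian projection can require order $\log n$ dimensions even for $K=2$ (Remark 17).

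For K-means, $O(\epsilon^{-2}\log(K/\epsilon))$ dimensions preserve the cost of every partition (Makarychev et al., 2019, improving on Cohen et al., 2015). Bounds in terms of the doubling dimension are known for facility location and single linkage (Narayanan et al., 2021). Terms of order $\log\log n$, caused by a union bound over scales, occur in cost preservation for discrete centers (Jiang et al., 2026) and for min-sum clustering (Dallal and Krauthgamer, 2026). In both cases they are added to a $\log K$ term.

In this paper, we ask how small $m$ can be if a vanishing fraction of the points may be misclassified. One might expect $\log K$, the dimension needed to preserve the distances between $K$ centroids. The answer is exponentially smaller. In (CCM), many points cannot lie close together without fusing, so a cluster has few neighbors at each distance. A projection therefore has essentially one chance per scale to merge a given cluster with others, and a typical point sees only $O(\log K)$ scales.

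The main contributions are as follows.

1. We prove that a Gaussian projection to $(1+\theta)m^*$ dimensions gives almost exact recovery (Theorem 11). The hypothesis is actual recovery by (CCM) on an interval of any fixed ratio $r>1$, not a sufficient condition for it.
2. We prove that, for arbitrary data, the clustering path is preserved on almost all points in doubly logarithmic dimension (Theorem 12).
3. We prove that $m^*$ is optimal among all data-oblivious linear maps, including its leading constant (Theorem 14).

All results concern uniform weights. Section 2 collects notation and preliminary results, Section 3 proves the recovery guarantees, and Section 4 proves the lower bound. Section 5 concludes.

## 2 Preliminaries

### 2.1 Problem Settings

Repeated data points are allowed, and $\log$ is the natural logarithm. The table lists our notation. In it, $v=(v_j)$ and $y=(y_j)$ are families of vectors, and $S\subseteq[n]=\{1,\dots,n\}$ is nonempty.

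| Notation | Definition |
|---|---|
| $b_i$ | $\Pi a_i$ |
| $\mathcal P_\gamma$, $\hat{\mathcal P}_\gamma$ | the partitions of $[n]$ given by (CCM) and (RPCCM) |
| $C_i(\gamma)$, $\hat C_i(\gamma)$ | their blocks containing $i$ |
| $\bar v_S$, $\operatorname{diam}_v(S)$ | the mean and the diameter of $(v_j)_{j\in S}$ |
| $\operatorname{TV}_S(y)$ | $\sum_{j<k\in S}\Vert y_j-y_k\Vert$ |
| $\langle y,v\rangle_S$ | $\frac1{\vert S\vert}\sum_{j<k\in S}\langle y_j-y_k,v_j-v_k\rangle=\sum_{j\in S}\langle y_j-\bar y_S,v_j\rangle$ |
| $J(\kappa)$, $\kappa\ge1$ | $\log\kappa-\frac12+\frac1{2\kappa^2}$ |

The function $J$ is continuous and increasing. It satisfies $J(\kappa)\le\log\kappa$, and $J(1+\epsilon)\sim\epsilon^2$ as $\epsilon\to0$. Note that $m^*=\log\log K/J(r)$.

**Definition 1.** For partitions $\mathcal P,\mathcal Q$ of $[n]$ and $W\subseteq[n]$, write $\mathcal P\preceq_W\mathcal Q$ if any two elements of $W$ in the same block of $\mathcal P$ are in the same block of $\mathcal Q$. The partitions *agree* on $W$ if this holds in both directions. Set
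$$\operatorname{err}(\mathcal P,\mathcal Q)=1-\frac1n\max\{|W|:\mathcal P\text{ and }\mathcal Q\text{ agree on }W\}.$$

This is the usual misclassification rate under the best one-to-one matching of blocks.

**Definition 2.** For $r>1$, let $\mathcal D(K,r)$ be the class of data sets, of any size and dimension, for which there is a partition $\mathcal V$ with at most $K$ blocks such that $\mathcal P_\gamma=\mathcal V$ for all $\gamma\in[1,r)$. The blocks of $\mathcal V$ are the *hidden clusters*.

Rescaling the data rescales $\gamma$, so the left endpoint $1$ is only a normalization. Up to scaling, $\mathcal D(K,r)$ contains every data set satisfying the condition of Sun et al. (2021) with uniform weights and $\gamma_{\max}/\gamma_{\min}\ge r$.

### 2.2 The Clusters of the Model (CCM)

A *flow* for $v$ on $S$ is a family of vectors $z_{jk}=-z_{kj}$, $j,k\in S$, such that $\sum_{k\in S}z_{jk}=v_j-\bar v_S$ for all $j\in S$. The *fusion value* $\lambda_v(S)$ is the minimum of $\max_{j,k}\|z_{jk}\|$ over all flows.

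**Theorem 3** (Chiquet et al., 2017; see Jiang et al., 2020, Theorem 1). *Every block $S$ of $\mathcal P_\gamma$ satisfies $\lambda_a(S)\le\gamma$. Every set $S$ with $\lambda_a(S)\le\gamma$ lies in one block of $\mathcal P_\gamma$.*

The same holds for $\hat{\mathcal P}_\gamma$ and $\lambda_b$. In particular, $C_i(\gamma)$ and $\hat C_i(\gamma)$ increase with $\gamma$. We will use the following elementary properties; for (b), see also Dunlap and Mourrat (2024).

**Lemma 4.**

(a) *$\lambda_v(S)$ is a translation-invariant seminorm in $v$, and $\lambda_{Mv}(S)\le\|M\|\lambda_v(S)$ for every linear map $M$.*

(b) *$\max_{j\in S}\|v_j-\bar v_S\|\le|S|\lambda_v(S)\le\operatorname{diam}_v(S)$. Hence $\operatorname{diam}_v(S)\le2|S|\lambda_v(S)$.*

(c) *Suppose that $v_j=c+\sum_{k\in S}z_{jk}+f_j$ on $S$, where $z$ is antisymmetric, $\|z_{jk}\|\le\gamma$ and $\|f_j\|\le\phi$. Then $\lambda_v(S)\le\gamma+2\phi/|S|$. In particular, for nonempty $S'\subseteq S$,*
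$$\lambda_v(S')\le\Big(1+\frac{2|S\setminus S'|}{|S'|}\Big)\lambda_v(S).$$

(d) *$\langle y,v\rangle_S\le\lambda_v(S)\operatorname{TV}_S(y)$ for every family $y$.*

**Proof.** Part (a) follows by adding flows and applying $M$ to them. In (b), the first inequality follows from the flow equations, and the second from the flow $(v_j-v_k)/|S|$. In (c), $z$ is a flow for $v-f$, and $\lambda_f(S)\le2\phi/|S|$ by (b). For the last claim of (c), take an optimal flow on $S$ and move the terms with $k\notin S'$ into $f_j$. For (d), every flow satisfies $\langle y,v\rangle_S=\sum_{j<k\in S}\langle y_j-y_k,z_{jk}\rangle$. ∎

The next lemma says that, beyond the cluster of a point, the number of data points in a ball grows at most linearly in the radius.

**Lemma 5.** *For all $i$, $\gamma$ and $R>0$, we have $\#\{j:\|a_j-a_i\|\le R\}\le\max\{|C_i(\gamma)|,\,2R/\gamma\}$.*

**Proof.** If the set has at least $2R/\gamma$ elements, its fusion value is at most $\gamma$ by Lemma 4(b). By Theorem 3 it then lies in $C_i(\gamma)$. ∎

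To rule out wrong merges we must control exponentially many sets $S$. The solution of (CCM) serves as a test family for all of them at once.

**Lemma 6.** *Let $x$ solve (CCM) with parameter $\gamma$. Then $\langle x,a\rangle_S\ge\gamma\operatorname{TV}_S(x)$ for every $S$.*

**Proof.** By optimality, $a_j=x_j+\gamma\sum_{k\ne j}g_{jk}$, where $g_{jk}=-g_{kj}$ is a subgradient of the norm at $x_j-x_k$. Therefore
$$\langle x,a\rangle_S=\sum_{j\in S}\|x_j-\bar x_S\|^2+\gamma\operatorname{TV}_S(x)+\frac{\gamma}{|S|}\sum_{l\notin S}\ \sum_{j<k\in S}\langle x_j-x_k,\,g_{jl}-g_{kl}\rangle .$$
Every term of the last sum is nonnegative, because $x_j-x_k=(x_j-x_l)-(x_k-x_l)$ and subdifferentials are monotone. ∎

### 2.3 The Gaussian Random Projection

Until Section 4, $\Pi$ has independent $N(0,1/m)$ entries. Let $u$ be a unit vector, so that $m\|\Pi u\|^2$ has the $\chi^2_m$ law, and put $X=\big|\|\Pi u\|^2-1\big|$. We use three standard estimates (Dasgupta and Gupta, 2003; Wainwright, 2019, Chapter 2).

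First, $\mathbb P(X>\tau)\le2e^{-m\tau^2/8}$ for $0<\tau<1$. Since $\mathbb EX^2=2/m$, the Cauchy–Schwarz inequality gives
$$\omega:=\mathbb E(X-\tau)_+\le2e^{-m\tau^2/16}.\tag{1}$$
Second, for $\kappa\ge1$,
$$\mathbb P(\|\Pi u\|\le1/\kappa)\le e^{-mJ(\kappa)}\le(\sqrt e/\kappa)^m.\tag{2}$$
Third, if $f$ is $\ell$-Lipschitz in the Frobenius norm and $t>0$, then
$$\mathbb P\big(f(\Pi)>\mathbb Ef(\Pi)+t\big)\le e^{-mt^2/(2\ell^2)}.\tag{3}$$

## 3 Almost Exact Recovery by the Randomly Projected Model

### 3.1 An Approximate Inverse of the Projection

We will transfer the test family $x$ of Lemma 6 to $\mathbb R^m$ by a linear map $T$. This map should preserve most inner products with the data and should not stretch most vectors by more than a factor $\kappa$.

**Definition 7.** Fix $\kappa\ge1$, $\tau\in(0,1)$ and $\eta>0$. For a linear map $T:\mathbb R^d\to\mathbb R^m$ and $u,v$ in the unit ball of $\mathbb R^d$, put
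$$\psi_T(u,v)=\big(\|Tu\|-\kappa-\tau\big)_++\big(|\langle Tu,\Pi v\rangle-\langle u,v\rangle|-\tau\big)_+ .$$
Let $p_m(\kappa,\tau,\eta)$ be the supremum, over all $d$ and all finitely supported probability measures $\mu$ on such pairs $(u,v)$, of the probability that no $T$ satisfies $\int\psi_T\,d\mu\le\eta$.

The map $T$ may depend on $\Pi$. Part 2 below shows that the failure probability has at most the exponential order of the event that one fixed vector is contracted by the factor $\kappa$. This is the source of the sharp constant.

**Proposition 8.**

1. *$p_m(1,\tau,\eta)\le4\eta^{-1}e^{-m\tau^2/16}$.*
2. *For fixed $\kappa>1$, $\tau$ and $\eta$, we have $p_m(\kappa,\tau,\eta)\le e^{-m(J(\kappa)-o(1))}$ as $m\to\infty$.*

**Proof.** Write $w_\pm=(u\pm v)/2$. Then $\langle u,v\rangle=\|w_+\|^2-\|w_-\|^2$ and $\|w_+\|^2+\|w_-\|^2\le1$.

For part 1, take $T=\Pi$. The first term of $\psi_T$ has mean at most $\omega$. Also,
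$$|\langle\Pi u,\Pi v\rangle-\langle u,v\rangle|\le\|w_+\|^2X_++\|w_-\|^2X_-,$$
where each $X_\pm$ has the law of $X$. By convexity, the second term also has mean at most $\omega$. Now use (1) and Markov's inequality.

For part 2, let $k=\lceil\sqrt m\,\rceil$ and $\Sigma=\int(uu^\top+vv^\top)\,d\mu$, whose trace is at most $2$. Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue greater than $2/k$, so that $\dim U\le k$. Let $P$ and $Q$ be the orthogonal projections onto $U$ and $U^\perp$. For $w\in\{u,v,w_+,w_-\}$ we have $\int ww^\top d\mu\preceq\Sigma$. Hence
$$\int\|MQw\|^2\,d\mu\le\frac2k\|M\|_F^2\quad\text{for every matrix }M.\tag{4}$$
All estimates below are uniform in $d$ and $\mu$.

*Step 1: the subspace $U$.* Let $\mathcal E$ be the event that $\|\Pi w\|\ge\|w\|/\kappa$ for all $w\in U$. By (3), $\|\Pi P\|_F\le m$ outside an event of probability $\exp(-m(m-\sqrt k)^2/2)$. The unit sphere of $U$ has an $m^{-2}$-net with at most $(3m^2)^k=e^{o(m)}$ points. If $\|\Pi P\|_F\le m$ and $\mathcal E$ fails, some point $w$ of the net has $\|\Pi w\|\le1/\kappa+1/m$. By (2) and the continuity of $J$,
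$$\mathbb P(\mathcal E^c)\le e^{-m(J(\kappa)-o(1))}.$$

*Step 2: the complement of $U$.* Condition on a value of $\Pi P$ for which $\mathcal E$ holds. The matrix $\Pi Q$ is independent of $\Pi P$. Let $R$ be the orthogonal projection of $\mathbb R^m$ onto $(\Pi U)^\perp$, and define
$$\zeta_1(w)=\|(I-R)\Pi Qw\|,\qquad\zeta_2(w)=\big|\|R\Pi Qw\|-\|Qw\|\big|.$$
For $\|w\|\le1$ we have $\mathbb E\zeta_1(w)^2\le k/m$. Using $|t-1|\le|t^2-1|$ for $t\ge0$, we also have
$$\mathbb E\zeta_2(w)^2\le\mathbb E\big(\chi^2_{m-\dim U}/m-1\big)^2\le 2/m+k^2/m^2\le3k/m.$$
By (4), the $L^2(\mu)$ norms of $\zeta_1(v)$, $\zeta_2(u)$, $\zeta_2(w_+)$ and $\zeta_2(w_-)$ are $\sqrt{2/k}$-Lipschitz functions of $\Pi Q$. By (3), all four are at most
$$\beta_m:=\sqrt{3k/m}+m^{-1/8}$$
outside an event of probability $4\exp(-m^{5/4}/4)$. This is negligible compared with the bound in Step 1.

*Step 3: the map $T$.* Let $T_0:U\to\Pi U$ be the adjoint of the inverse of $\Pi|_U$. Then $\|T_0\|\le\kappa$, and $\langle T_0u,\Pi v\rangle=\langle u,v\rangle$ for $u,v\in U$. Set $T=T_0P+R\Pi Q$. The two summands have orthogonal ranges, so for $u,v$ in the unit ball,
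$$\|Tu\|^2\le\kappa^2\|Pu\|^2+\big(\|Qu\|+\zeta_2(u)\big)^2\le\big(\kappa+\zeta_2(u)\big)^2,$$
$$\langle Tu,\Pi v\rangle=\langle Pu,Pv\rangle+\langle T_0Pu,(I-R)\Pi Qv\rangle+\langle R\Pi Qu,R\Pi Qv\rangle .$$
Applying the polarization identity to the last term gives
$$\psi_T(u,v)\le\zeta_2(u)+\kappa\,\zeta_1(v)+\sum_\pm\zeta_2(w_\pm)\big(2+\zeta_2(w_\pm)\big).$$
Thus $\int\psi_T\,d\mu\le(5+\kappa)\beta_m+2\beta_m^2$, which is at most $\eta$ for large $m$. ∎

### 3.2 Splitting and Merging of the Cluster of One Point

We first show that the projection rarely splits a cluster badly.

**Proposition 9.** *Let $0<\tau\le1/20$, $\gamma>0$ and $i\in[n]$. With probability at least $1-4\tau^{-2}e^{-m\tau^2/16}$,*
$$\big|C_i(\gamma)\cap\hat C_i((1+6\tau)\gamma)\big|\ge0.9\,|C_i(\gamma)|.$$

**Proof.** By scaling, assume $\gamma=1$. Put $C=C_i(1)$ and $s=|C|$, and fix a flow $z$ for $a$ on $C$ with $\|z_{jk}\|\le1$. Write $\Pi z_{jk}=z'_{jk}+z''_{jk}$, where $z'_{jk}$ is the nearest point to $\Pi z_{jk}$ in the centered ball of radius $1+\tau$. Then $z'$ is antisymmetric and $\mathbb E\|z''_{jk}\|\le\omega$.

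Call $j\in C$ *heavy* if $\sum_{k\in C}\|z''_{jk}\|>\tau s$. Each $j$ is heavy with probability at most $\omega/\tau$. So with probability at least $1-2\omega/\tau^2$, the index $i$ is not heavy and at most $\tau s$ indices are heavy.

On this event, let $C'$ be the set of indices in $C$ that are not heavy. For $j\in C'$,
$$b_j=\bar b_C+\sum_{k\in C'}z'_{jk}+f_j,\qquad\|f_j\|\le(1+\tau)\tau s+\tau s.$$
Lemma 4(c) gives $\lambda_b(C')\le1+\tau+2\tau(2+\tau)/(1-\tau)\le1+6\tau$. By Theorem 3, $C'\subseteq\hat C_i(1+6\tau)$. ∎

The next proposition rules out wrong merges. Its proof uses two known devices. Counting far points in dyadic shells is as in Indyk and Naor (2007). Deleting points with many distorted pairs, and bounding the remaining pairs by an averaged triangle inequality, is as in Makarychev et al. (2019); see also Dallal and Krauthgamer (2026, Lemma 3.4).

**Proposition 10.** *Let $m\ge2$, $r>1$, $\kappa\ge1$ and $t,\tau>0$ satisfy*
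$$\kappa t\le r-500r^2\tau .\tag{5}$$
*Put $\eta=\tau^2/(800r^4)$ and $\pi_m=p_m(\kappa,\tau,\eta)+80r^2\tau^{-1}(3r)^{-m}$. Fix $\gamma>0$ and $i\in[n]$, and let $\nu=|C_i(\gamma)|$. With probability at least $1-(2+\log_2(n/\nu))\pi_m$, every set $S\ni i$ with $|S|\ge\nu/2$ and $\lambda_b(S)\le t\gamma$ satisfies*
$$|S\cap C_i(r\gamma)|\ge0.9\,|S|.$$

**Proof.** Assume $\gamma=1$. Condition (5) forces $t<r$ and $\tau<1/500$. Consider the scales $s=2^l\nu$ with $0\le l\le\lceil\log_2(n/\nu)\rceil$. It suffices to show that, for each scale, the conclusion holds for all $S$ with $s/2\le|S|\le s$ outside an event of probability $\pi_m$. Fix $s$ and put $D=20r^2$.

*Step 1: far points.* Define
$$B=\{j:\|a_j-a_i\|\le10r^2s\},\qquad F=\{j\notin B:\|b_j-b_i\|\le2rs\}.$$
By Lemma 5, $|B|\le Ds$. For $l\ge0$, the same lemma shows that at most $40r^2s2^l$ indices satisfy $2^l<\|a_j-a_i\|/(10r^2s)\le2^{l+1}$. By (2), each of them belongs to $F$ with probability at most
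$$\big(\sqrt e/(5r2^l)\big)^m\le(3r)^{-m}2^{-lm}.$$
Summing over $l$ gives $\mathbb E|F|\le80r^2s(3r)^{-m}$. Hence $|F|\le\tau s$ outside an event of probability $80r^2\tau^{-1}(3r)^{-m}$.

*Step 2: near points.* Let $x$ solve (CCM) with parameter $r$. For $j,k\in B$ put
$$\Delta_{jk}=\|x_j-x_k\|,\qquad u_{jk}=\frac{x_j-x_k}{\Delta_{jk}},\qquad v_{jk}=\frac{a_j-a_k}{Ds},$$
with $u_{jk}=0$ when $\Delta_{jk}=0$. These vectors lie in the unit ball and do not depend on $\Pi$. Let $\mu$ be the law of $(u_{jk},v_{jk})$ when $k$ is uniform in $B$ and, independently, $j$ equals $i$ with probability $1/2$ and is otherwise uniform in $B$.

Outside an event of probability $p_m(\kappa,\tau,\eta)$, there is a map $T$ with $\int\psi_T\,d\mu\le\eta=\tau^2/(2D^2)$. The numbers $\psi_{jk}=\psi_T(u_{jk},v_{jk})$ are symmetric in $j,k$ and satisfy
$$\sum_{k\in B}\psi_{ik}\le2\eta|B|\le\tau s,\qquad\sum_{j,k\in B}\psi_{jk}\le2\eta|B|^2\le\tau^2s^2 .$$
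So the set $H=\{j\in B:\sum_{k\in B}\psi_{jk}>\tau s\}$ has at most $\tau s$ elements and does not contain $i$.

*Step 3: the deterministic argument.* Assume the conclusions of Steps 1 and 2. Let $S\ni i$ satisfy $s/2\le|S|\le s$ and $\lambda_b(S)\le t$. By Lemma 4(b), $S\subseteq B\cup F$. The set $S'=S\setminus(F\cup H)$ therefore lies in $B$. It contains $i$, and $|S'|\ge|S|-2\tau s\ge0.9|S|\ge s/3$. By Lemma 4(c),
$$\lambda_b(S')\le(1+12\tau)t.$$

Write $\operatorname{TV}=\operatorname{TV}_{S'}(x)$, and let all sums run over $S'$. Since $\Delta_{jk}\le|S'|^{-1}\sum_l(\Delta_{jl}+\Delta_{kl})$ and $S'$ avoids $H$,
$$\sum_{j<k}\psi_{jk}\Delta_{jk}\le\frac1{|S'|}\sum_j\Big(\sum_k\psi_{jk}\Big)\Big(\sum_l\Delta_{jl}\Big)\le6\tau\operatorname{TV}.\tag{6}$$
Put $y_j=Tx_j$. By the definition of $\psi_T$,
$$\|y_j-y_k\|\le(\kappa+\tau+\psi_{jk})\Delta_{jk},$$
$$\langle x_j-x_k,a_j-a_k\rangle\le\langle y_j-y_k,b_j-b_k\rangle+Ds(\tau+\psi_{jk})\Delta_{jk}.$$
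Summing and using (6), we obtain
$$\operatorname{TV}_{S'}(y)\le(\kappa+7\tau)\operatorname{TV},\qquad\langle x,a\rangle_{S'}\le\langle y,b\rangle_{S'}+21D\tau\operatorname{TV}.$$
Lemma 6 and Lemma 4(d) now give
$$r\operatorname{TV}\le\big[(1+12\tau)(\kappa+7\tau)t+420r^2\tau\big]\operatorname{TV}\le\big[\kappa t+440r^2\tau\big]\operatorname{TV}.$$
By (5), the last bracket is smaller than $r$. Hence $\operatorname{TV}=0$, which means $S'\subseteq C_i(r)$. ∎

### 3.3 Cluster Recovery Guarantees

**Theorem 11.** *Let $1<t<r$ and $\theta>0$. There are $c,m_0>0$, depending only on $t$, $r$ and $\theta$, such that for all $m\ge m_0$, all $K$ and every data set in $\mathcal D(K,r)$,*
$$\mathbb E\operatorname{err}(\hat{\mathcal P}_t,\mathcal V)\le e^{-cm}+(2+\log_2K)\,e^{-m(J(r/t)-\theta)}.$$

**Proof.** Choose $\kappa\in(1,r/t)$ with $J(\kappa)>J(r/t)-\theta$, and choose $r'\in(\kappa t,r)$. Take $\tau$ so small that $1+6\tau\le t$ and that (5) holds with $r'$ in place of $r$.

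The hidden cluster of $i$ is $I_i=C_i(1)=C_i(r')$. Put $\ell_i=\log_2(n/|I_i|)$, and let $W$ be the set of $i$ such that
$$|I_i\cap\hat C_i(t)|\ge0.9\max\{|I_i|,|\hat C_i(t)|\}.$$
Apply Proposition 9 with $\gamma=1$. Then apply Proposition 10 with $\gamma=1$ and $r'$ in place of $r$, to the set $S=\hat C_i(t)$. This gives
$$\mathbb P(i\notin W)\le4\tau^{-2}e^{-m\tau^2/16}+(2+\ell_i)\pi_m .$$
By Proposition 8 and the inequality $J(\kappa)\le\log r'$, we have $\pi_m\le e^{-m(J(\kappa)-o(1))}$. The average of $\ell_i$ over $i$ is the entropy of the cluster proportions, so it is at most $\log_2K$. Thus $\mathbb E(1-|W|/n)$ satisfies the stated bound for large $m$.

It remains to check that the partitions agree on $W$. Let $i,j\in W$. If $I_i=I_j$, then $\hat C_i(t)$ and $\hat C_j(t)$ each contain more than half of $I_i$, so they intersect and are equal. The converse follows in the same way. ∎

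The next theorem makes no recovery assumption and uses one exceptional set for all tuning parameters.

**Theorem 12.** *There are absolute constants $c_1,c_2,c_3>0$ with the following property. Let the data be arbitrary, let $0<\epsilon\le1$, and suppose that $\mathcal P_{\gamma_0}$ has $K$ blocks for some $\gamma_0>0$. Then there is a random set $W\subseteq[n]$ such that*
$$\mathcal P_{\gamma/(1+\epsilon)}\preceq_W\hat{\mathcal P}_\gamma\preceq_W\mathcal P_{(1+\epsilon)\gamma}\quad\text{for all }\gamma\ge(1+\epsilon)\gamma_0,\tag{7}$$
*and*
$$\mathbb E\,(1-|W|/n)\le c_1\epsilon^{-2}\log^2(2K)\,e^{-c_2\epsilon^2m}.$$
*In particular, if $0<\delta\le1/2$ and $m\ge c_3\epsilon^{-2}\log\big(\log(3K)/(\epsilon\delta)\big)$, then $|W|\ge(1-\delta)n$ with probability at least $1-\delta$.*

**Proof.** For $m=1$ take $W=\emptyset$ and $c_1$ large. Assume $m\ge2$. Put $q=\sqrt{1+\epsilon}$ and $\gamma_l=q^l\gamma_0$ for $l\ge0$.

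Fix $i$. Abbreviate $A_l=C_i(\gamma_l)$ and $\hat A_l=\hat C_i(\gamma_l)$, and put $\ell_i=\log_2(n/|A_0|)$. Let $\mathcal E_l$ be the event that
$$|A_l\cap\hat A_{l+1}|\ge0.9|A_l|\quad\text{and}\quad|\hat A_{l+1}\cap A_{l+2}|\ge0.9|\hat A_{l+1}|.$$
Take $r=q^2$, $t=q$, $\kappa=1$ and $\tau=\epsilon/5000$. Since $q-1\ge0.4\epsilon$, both (5) and $1+6\tau\le q$ hold. Propositions 9 and 10 at $\gamma=\gamma_l$, together with part 1 of Proposition 8, give
$$\mathbb P(\mathcal E_l^c)\le(2+\ell_i)\pi,\qquad\pi=O(\epsilon^{-2})\,e^{-c_2\epsilon^2m}.$$

Divide the integers $l\ge0$ into *runs* on which $\lfloor\log_{1.5}(|A_l|/|A_0|)\rfloor$ is constant. There are at most $1+2\ell_i$ runs, and they do not depend on $\Pi$. Put $i$ in $W$ if $\mathcal E_l$ holds at the first index of every run and at the last three indices of every finite run (at all its indices, if it has fewer than three). Then
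$$\mathbb P(i\notin W)\le8(2+\ell_i)^2\pi.$$
For $u\ge0$, the fraction of indices with $\ell_i>\log_2K+u$ is at most $2^{-u}$. So the average of $(2+\ell_i)^2$ is $O(\log^2(2K))$. This proves the bound on $\mathbb E(1-|W|/n)$, and the last assertion follows from Markov's inequality.

We claim that, for $i\in W$ and every $l\ge0$,
$$|A_l\cap\hat A_{l+1}|>\tfrac12|A_l|,\qquad|\hat A_{l+1}\cap A_{l+2}|>\tfrac12|\hat A_{l+1}|.\tag{8}$$
Let $l_0$ be the first index of the run containing $l$. Both intersections contain $A_{l_0}\cap\hat A_{l_0+1}$, which has at least $0.9|A_{l_0}|$ elements. The first inequality follows because $|A_l|<1.5|A_{l_0}|$. For the second there are three cases.

- If the run is infinite, then $A_{l'}=[n]$ for its large indices $l'$. So $|\hat A_{l+1}|\le n<1.5|A_{l_0}|$.
- If the run ends at $l_1$ and $l\le l_1-2$, then $\mathcal E_{l_1-2}$ gives $|\hat A_{l+1}|\le|\hat A_{l_1-1}|\le|A_{l_1}|/0.9<\frac53|A_{l_0}|$.
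- If the run ends at $l_1$ and $l\ge l_1-1$, then $\mathcal E_l$ holds.

In each case the second inequality follows.

As in the proof of Theorem 11, (8) implies $\mathcal P_{\gamma_l}\preceq_W\hat{\mathcal P}_{\gamma_{l+1}}\preceq_W\mathcal P_{\gamma_{l+2}}$ for all $l$. For $\gamma\in[\gamma_{l+1},\gamma_{l+2})$, monotonicity in the parameter then gives
$$\mathcal P_{\gamma/q^2}\preceq_W\hat{\mathcal P}_{\gamma_{l+1}}\preceq_W\hat{\mathcal P}_\gamma\preceq_W\hat{\mathcal P}_{\gamma_{l+2}}\preceq_W\mathcal P_{q^2\gamma}.$$
This proves (7). ∎

**Remark 13.**

1. Both models are solved on all $n$ points. The set $W$ enters only the comparison of their outputs.
2. Since $K\le n$ for every $\gamma_0$, a dimension of order $\log\log n$, for fixed $\epsilon$ and $\delta$, preserves the path from an arbitrarily small parameter onward. The Johnson–Lindenstrauss lemma uses order $\log n$ dimensions to preserve the pairwise distances.
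3. The small-ball estimate (2) cannot be replaced by a subgaussian assumption on the entries. The points $2rK\mathbf e_1,\dots,2rK\mathbf e_K$ belong to $\mathcal D(K,r)$ by Lemma 4(b), with singleton hidden clusters. A matrix with entries $\pm1/\sqrt m$ has at most $2^m$ distinct columns, so its error on these data is at least $1-2^m/K$. Random signs therefore need exponentially more dimensions than Gaussian entries.

## 4 Optimality of the Embedding Dimension

In this section $\Pi$ need not be Gaussian. We only require that its law be fixed before the data are chosen.

**Theorem 14.** *Fix $r>1$ and $0<\theta<1$. For each large $K$, let $\Pi$ be a random $m\times d$ matrix with an arbitrary law, where*
$$d\ge\log K,\qquad m\le(1-\theta)\frac{\log\log K}{J(r)}.$$
*Then there are data sets in $\mathbb R^d$ belonging to $\mathcal D(K,r)$ such that*
$$\mathbb E\,\inf_{\gamma>0}\operatorname{err}(\hat{\mathcal P}_\gamma,\mathcal V)\to1\quad\text{as }K\to\infty.$$

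The lower bound of Dallal and Krauthgamer (2026) also places an obstruction at each of many separated scales. Here we need every point to meet an obstruction at every scale, so we use a grid.

Choose $r<\rho<\kappa$ such that
$$(1-\theta)J(\kappa)<(1-\theta/2)J(r).\tag{9}$$
Let $h$ be the largest integer with $h^h\le K$. Then $\log h\sim\log\log K$ and $h=o(d)$. Index $n=h^{h+1}$ points by $j=(j_0,\dots,j_h)\in\{0,\dots,h-1\}^{h+1}$, and define
$$a^0_j=2\sum_{l=0}^h\sigma_lj_l\,\mathbf e_l\in\mathbb R^{h+1},\qquad\sigma_0=1,\quad\sigma_1=\rho h^{3/2},\quad\sigma_l=\rho h^l\ \ (l\ge2).$$
An *$l$-block* consists of all indices with given values of $j_{l+1},\dots,j_h$, and has $h^{l+1}$ elements. Let $\mathcal V$ be the partition into $0$-blocks.

**Lemma 15.**

1. *For every linear map $M$ and every $l$-block $S$, we have $\lambda_{Ma^0}(S)\le h^{-l}\sum_{l'\le l}\sigma_{l'}\|M\mathbf e_{l'}\|$.*
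2. *If $|S|\ge2$ and $l$ is the largest coordinate that is not constant on $S$, then $\lambda_{a^0}(S)\ge\sigma_l/h^l$.*

**Proof.** For $j$ in an $l$-block $S$ and $l'\le l$, we have $\sum_{k\in S}\operatorname{sign}(j_{l'}-k_{l'})=h^l(2j_{l'}-h+1)$. Hence
$$z_{jk}=h^{-l}\sum_{l'\le l}\sigma_{l'}\operatorname{sign}(j_{l'}-k_{l'})\,M\mathbf e_{l'}$$
is a flow for $Ma^0$ on $S$. This proves part 1.

For part 2, each value of $j_l$ is taken by at most $q=h^l$ elements of $S$. Let $S_1$ be the set on which $j_l$ is largest, and let $S_2=S\setminus S_1$ and $p=|S_2|$. The means of the $l$-th coordinate of $a^0$ over $S_1$ and $S_2$ differ by at least
$$\frac{2\sigma_l}p\sum_{k=1}^p\Big\lceil\frac kq\Big\rceil\ge\frac{\sigma_l(p+q)}q\ge\frac{\sigma_l|S|}q .$$
The first inequality uses $\sum_{k\le p}\lceil k/q\rceil\ge p(p+q)/(2q)$. This is an equality when $q$ divides $p$. Between consecutive multiples of $q$, its left side is affine in $p$ and its right side is convex. Now apply Lemma 4(d) with $y_j=\mathbf e_l$ on $S_1$ and $y_j=0$ on $S_2$. ∎

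**Proof of Theorem 14.** Below, "with high probability" means with probability tending to one as $K\to\infty$.

*Step 1: reduction to a fixed matrix.* We test the matrix on a random input, as in lower bounds for the distributional Johnson–Lindenstrauss lemma (Kane et al., 2011). Let $L$ be a $d\times(h+1)$ matrix with independent $N(0,1)$ entries, and take $a=La^0$.

Since $h=o(d)$, the extreme singular values of $L$ satisfy $s_{\max}/s_{\min}\le\rho/r$ with high probability (Davidson and Szarek, 2001, Theorem II.13). On this event, Lemmas 15 and 4(a) show that the rescaled data $a/s_{\max}$ have fusion value at most $1$ on each $0$-block, and at least $r$ on each set meeting two $0$-blocks. By Theorem 3 they belong to $\mathcal D(K,r)$, with hidden partition $\mathcal V$.

Rescaling the data or $\Pi$ does not change $\inf_\gamma\operatorname{err}(\hat{\mathcal P}_\gamma,\mathcal V)$. We will prove that this infimum tends to $1$ in probability over $L$, for every sequence of *deterministic* matrices $\Pi$. The convergence is then uniform over $\Pi$, and Fubini's theorem yields a realization of $L$ with the required properties.

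The case $\Pi=0$ is trivial, so assume $\|\Pi\|_F=1$. The variables $\xi_l=\|\Pi L\mathbf e_l\|$, $0\le l\le h$, are independent copies of
$$\xi=\Big(\sum_{k=1}^m\beta_kg_k^2\Big)^{1/2}.$$
Here $g$ is standard normal in $\mathbb R^m$, and the eigenvalues $\beta_k\ge0$ of $\Pi\Pi^\top$ sum to $1$. Put $\Lambda=\sum_{k<k'}\beta_k\beta_{k'}$. For $u>0$,
$$\mathbb P(\xi\le u)\le\sqrt e\ \mathbb Ee^{-\xi^2/(2u^2)}=\sqrt e\prod_k(1+\beta_k/u^2)^{-1/2}\le\sqrt e\,\min\{u,\,u^2/\sqrt\Lambda\}.\tag{10}$$
Moreover $\mathbb E\xi^4\le3$. So with high probability,
$$\xi_0\le h^{1/8},\qquad\max_l\xi_l\le h^{1/3}.\tag{11}$$

*Step 2: some scale is contracted.* Fix $\delta\in(0,1)$. Choose $u$ with $\mathbb P(\xi\le u)=\delta$, and regard $E=\{\xi\le u\}$ as a subset of $\mathbb R^m$. By Chebyshev's inequality, $\|g\|^2\ge m-2\sqrt{m/\delta}$ with probability at least $1-\delta/2$. A change of variables gives
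$$\mathbb P(\xi\le u/\kappa)=\kappa^{-m}\,\mathbb E\Big[\mathbf 1_E(g)\,e^{(1-\kappa^{-2})\|g\|^2/2}\Big]\ge\frac\delta2\,e^{-mJ(\kappa)-\sqrt{m/\delta}}.$$
By (9), this is at least $h^{-1+\theta/2-o(1)}$. Hence $\min_{2\le l\le h}\xi_l\le u/\kappa$ with high probability, while $\xi_0\ge u$ with probability $1-\delta$. Since $\delta$ is arbitrary, $\min_{2\le l\le h}\xi_l\le\xi_0/\kappa$ with high probability. Define
$$\gamma_*=\rho\min_{2\le l\le h}\xi_l+3\rho h^{-1/2}\max_l\xi_l .$$
By (10), (11) and $\rho<\kappa$, we have $\gamma_*<\xi_0$ with high probability.

In the remaining steps, $W$ is any set on which $\hat{\mathcal P}_\gamma$ and $\mathcal V$ agree. Each projected cluster meets $W$ inside a single hidden cluster, and so in at most $h$ elements. Also, at most $n/h$ projected clusters meet $W$. We show that $|W|=o(n)$, uniformly in $\gamma$.

*Step 3: $\gamma\ge\gamma_*$.* For $l\ge2$ and $h\ge4$, we have $h^{-l}\sum_{l'<l}\sigma_{l'}\le3\rho h^{-1/2}$. By Lemma 15, for the index $l\ge2$ that minimizes $\xi_l$, every $l$-block has projected fusion value at most $\gamma_*$. So $\hat{\mathcal P}_\gamma$ has at most $n/h^3$ blocks, and $|W|\le n/h^2$.

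*Step 4: $\gamma<\gamma_*$.* Passing to subsequences, we may assume that either $\Lambda\to0$ or $\Lambda$ is bounded away from zero.

Suppose that $\Lambda\to0$. Then $\max_k\beta_k\to1$, so $\xi$ converges in law to $|g_1|$. Hence $\gamma_*/\xi_0\to0$ in probability. Each hidden cluster $I$ is mapped to an arithmetic progression with step length $2\xi_0$. For a projected cluster $S$, Lemma 4(b) therefore gives
$$2\xi_0(|S\cap I|-1)\le\operatorname{diam}_b(S)\le2\gamma|S|.$$
Summing over the projected clusters that meet $W$, we get $|W|\le n/h+n\gamma_*/\xi_0=o(n)$.

Suppose that $\Lambda$ is bounded away from zero. Call a hidden cluster *isolated* if its projected centroid is at distance greater than $h^{5/4}$ from those of all other hidden clusters. Fix a hidden cluster. For each $l\ge1$ and $k\ge1$, at most $2h^{l-1}$ others have $l$ as the highest differing coordinate and differ there by $k$. In $a^0$, their centroids are at distance at least $2\sigma_lk$ from the fixed one. Since $\|\Pi Lw\|$ has the law of $\|w\|\xi$, (10) shows that the fixed cluster fails to be isolated with probability
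$$O\Big(\sum_{l\ge1}\sum_{k\ge1}\frac{h^{l-1}h^{5/2}}{\sigma_l^2k^2}\Big)=O(h^{-1/2}).$$
So with high probability only $o(n)$ indices lie in clusters that are not isolated.

Let a projected cluster $S$ meet an isolated hidden cluster $I$. There are two possibilities.

- If $S\subseteq I$, then $|S|=1$. Otherwise Lemma 15 would give $\lambda_b(S)=\xi_0\lambda_{a^0}(S)\ge\xi_0>\gamma$.
- If $S\not\subseteq I$, then $\operatorname{diam}_b(S)\ge h^{5/4}-2h\xi_0\ge h^{5/4}/2$ by (11). Since $\gamma<h^{1/8}$, Lemma 4(b) gives $|S|\ge h^{9/8}/4$.

Clusters of the first kind contribute at most $n/h$ elements to $W$. There are at most $4nh^{-9/8}$ clusters of the second kind, and each contributes at most $h$. Thus $|W|\le o(n)+n/h+4nh^{-1/8}=o(n)$. ∎

Combining the two bounds identifies the threshold.

**Corollary 16.** *Fix $r>1$ and $0<\theta<1$, and let $K\to\infty$.*

1. *If $\Pi$ is Gaussian and $m\ge(1+\theta)\log\log K/J(r)$, then there is $t=t(r,\theta)$ such that $\mathbb E\operatorname{err}(\hat{\mathcal P}_t,\mathcal V)\to0$ uniformly over $\mathcal D(K,r)$.*
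2. *If $m\le(1-\theta)\log\log K/J(r)$ and $d\ge\log K$, then for every law of $\Pi$ the worst-case expected error over $\mathcal D(K,r)$ tends to $1$, even if $\gamma$ is chosen with knowledge of $\Pi$ and $\mathcal V$.*

**Proof.** For part 1, choose $t>1$ and $\theta'>0$ with $(1+\theta)(J(r/t)-\theta')>J(r)$, and apply Theorem 11 with $\theta'$. Part 2 is Theorem 14. ∎

**Remark 17.**

1. The order $\epsilon^{-2}\log\log K$ in Theorem 12 is optimal for fixed $\epsilon$ and $\delta$ as $K\to\infty$. On $\mathcal D(K,(1+\epsilon)^3)$, relation (7) with $\gamma_0=1$ makes $\hat{\mathcal P}_{1+\epsilon}$ and $\mathcal V$ agree on $W$. So Theorem 14 applies, and $J((1+\epsilon)^3)$ has order $\epsilon^2$.

2. A few errors must be allowed. Let $n=2s$, and for $1\le j\le s$ let $a_j=s\mathbf e_j/\sqrt2$ and $a_{s+j}=a_j+4rs\,\mathbf e_0$. By Lemma 4(b), these data belong to $\mathcal D(2,r)$, with the two halves $I_1,I_2$ as hidden clusters. Let $\Pi$ be Gaussian with $m=o(\log n)$. Then $\max_j\|\Pi\mathbf e_j\|\to\infty$ in probability, and Lemma 4(b) gives $\lambda_b(I_1)=\lambda_b(I_2)\to\infty$. Joining flows on the two halves by a constant flow between them shows that
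$$\lambda_b([n])\le\max\{\lambda_b(I_1),\,2r\|\Pi\mathbf e_0\|\}.$$
Hence, with high probability, no $\gamma$ gives perfect recovery.

## 5 Conclusion and Future Works

We have shown that almost exact recovery by the randomly projected convex clustering model with uniform weights has a sharp threshold at $m^*=\log\log K/J(r)$. Gaussian matrices attain it, and no data-oblivious linear map does better. A dimension of the same order in $K$ preserves the clustering path of arbitrary data on almost all points.

The threshold is asymptotic in $K$, and the constants in Theorem 12 are large and have not been optimized. We do not know whether the factor $1/\epsilon$ inside the logarithm in that theorem is necessary. Our proofs use uniform weights through Theorem 3 and Lemma 6, and the corresponding threshold for nearest-neighbor weights is left for future work.

## References

J. Chiquet, P. Gutierrez, and G. Rigaill. Fast tree inference with weighted fusion penalties. *Journal of Computational and Graphical Statistics*, 26, 2017.

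M. B. Cohen, S. Elder, C. Musco, C. Musco, and M. Persu. Dimensionality reduction for k-means clustering and low rank approximation. *STOC*, 2015.

A. Dallal and R. Krauthgamer. Dimension reduction and coresets for min-sum k-clustering. arXiv:2610.38920, 2026.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 22, 2003.

K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

A. Dunlap and J.-C. Mourrat. Sum-of-norms clustering does not separate nearby balls. *Journal of Machine Learning Research*, 25, 2024.

T. D. Hocking, A. Joulin, F. Bach, and J.-P. Vert. Clusterpath: An algorithm for clustering using convex fusion penalties. *ICML*, 2011.

P. Indyk and A. Naor. Nearest-neighbor-preserving embeddings. *ACM Transactions on Algorithms*, 3, 2007.

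S. H.-C. Jiang, R. Krauthgamer, S. Sapir, S. Silwal, and D. Yue. Dimension reduction for clustering: The curious case of discrete centers. *ITCS*, 2026.

T. Jiang, S. Vavasis, and C. W. Zhai. Recovery of a mixture of Gaussians by sum-of-norms clustering. *Journal of Machine Learning Research*, 21, 2020. arXiv:1902.07137.

D. Kane, R. Meka, and J. Nelson. Almost optimal explicit Johnson–Lindenstrauss families. *APPROX-RANDOM*, 2011.

F. Lindsten, H. Ohlsson, and L. Ljung. Clustering using sum-of-norms regularization: With application to particle filter output computation. *IEEE Statistical Signal Processing Workshop*, 2011.

K. Makarychev, Y. Makarychev, and I. Razenshteyn. Performance of Johnson–Lindenstrauss transform for k-means and k-medians clustering. *STOC*, 2019.

S. Narayanan, S. Silwal, P. Indyk, and O. Zamir. Randomized dimensionality reduction for facility location and single-linkage clustering. *ICML*, 2021.

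A. Panahi, D. Dubhashi, F. D. Johansson, and C. Bhattacharyya. Clustering by sum of norms: Stochastic incremental algorithm, convergence and cluster recovery. *ICML*, 2017.

K. Pelckmans, J. De Brabanter, J. A. K. Suykens, and B. De Moor. Convex clustering shrinkage. *PASCAL Workshop on Statistics and Optimization of Clustering*, 2005.

D. Sun, K.-C. Toh, and Y. Yuan. Convex clustering: Model, theoretical guarantee and efficient algorithm. *Journal of Machine Learning Research*, 22, 2021.

M. J. Wainwright. *High-Dimensional Statistics: A Non-Asymptotic Viewpoint*. Cambridge University Press, 2019.

Z. Wang, Y. Yuan, J. Ma, T. Zeng, and D. Sun. Randomly projected convex clustering model: Motivation, realization, and cluster recovery guarantees. arXiv:2303.16841, 2023. Journal version: *Journal of Machine Learning Research*, 26(137):1–57, 2025.
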